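# AUC maximization and the two-sample location problem: a dimension-free Hodges–Lehmann bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the efficiency of the two-stage homogeneity test of Clémençon, Depecker and Vayatis, which maximizes the empirical AUC on one half of the data and runs a Mann–Whitney–Wilcoxon test on the other. We consider linear scores and location alternatives in $\mathbb R^d$. Generalization bounds guarantee power when the squared standardized shift is of order $d/N$. We prove that order $\sqrt d/N$ suffices for every underlying density, on average over the direction of the shift, provided both sample sizes are at least of order $d^5$. For densities with finite covariance, the Pitman efficiency relative to Hotelling's test, in this averaged sense, is therefore bounded below uniformly in the density and in the dimension. For Gaussian data with $d\to\infty$ and $d/N\to0$, and an equivariant choice of maximizer, we compute the limiting power in every direction. The efficiency relative to a Student test on a learnt linear discriminant is then $(3\sqrt3/2\pi)^{1/2}\approx0.909$.

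## 1 Introduction

On the real line, the case for the Mann–Whitney–Wilcoxon (MWW) test rests on two facts. Its null distribution is the same for all continuous laws, and little power is lost in exchange: by the theorem of Hodges and Lehmann [15], its Pitman efficiency relative to Student's test is at least $0.864$ in every location family.

Clémençon, Depecker and Vayatis [8] carried the first fact over to $\mathbb R^d$ by learning a ranking on half of the data. They proved consistency when the learnt ranking is asymptotically optimal, and left relative efficiency open. Finite-sample guarantees were later obtained in [9] from uniform deviation bounds. For linear scores these deviations have order $\sqrt{d/N}$, so arguments of this kind say nothing about smaller shifts. Hotelling's test already detects shifts of size $d^{1/4}/\sqrt N$.

Split-sample tests are known to reach optimal rates when the first stage has an explicit form, such as a linear discriminant [16] or a classifier designed for the problem [12]. The AUC maximizer has no such form. It optimizes a discontinuous, nonconvex criterion, and its asymptotic theory [11, 17] concerns regimes in which it is consistent. At Hotelling's detection threshold in high dimension, the optimal score cannot be estimated consistently.

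This paper shows that the test works at that threshold nonetheless. Theorem 1 covers every location family with a density. It concerns power averaged over the direction of the shift and requires sample sizes of order $d^5$. It implies a Hodges–Lehmann bound that does not deteriorate with the dimension. Theorem 2 gives the exact efficiency for Gaussian data when $d\to\infty$ and $d/N\to0$.

Section 2 sets up the problem and recalls earlier efficiency results. Section 3 contains two inequalities for Gaussian suprema. The main theorem is stated in Section 4, and the Gaussian model is treated in Section 5. The remaining proofs are in the Appendix.

## 2 The two-sample location problem

**Probabilistic setup.** Let $H$ be a distribution with a Lebesgue density on $\mathbb R^d$, and let $G$ be the law of $X+\delta$ for $X\sim H$. We observe independent samples of size $2n$ from $G$ ("positive") and $2m$ from $H$ ("negative"), and test $\delta=0$. Each sample is cut in half. We write
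$$N=n+m,\qquad \tau=\sqrt{nm/N},\qquad \ell=\log(1/\alpha),$$
where $\alpha$ is the level. A unit vector $u$ defines the score $x\mapsto\langle u,x\rangle$. Its distribution functions under $G$ and $H$ are $G_u$ and $H_u$, and $\mathrm{AUC}(u)=\int H_u\,dG_u$. Its empirical AUC on the first and second half is denoted by $U(u)$ and $U'(u)$, with ties counted as $1/2$.

**Measuring efficiency.** Given a positive definite matrix $\Sigma$, we parametrize the shift as
$$\delta=r\,\Sigma^{1/2}\omega/\tau,\qquad r\ge0,\quad \omega\in S^{d-1}.\tag{1}$$
The *average power* at $r$ is the power averaged over uniform $\omega$.

Suppose $\Sigma$ is the covariance matrix of $H$. Fix $d$, $H$ and $\beta\le 1/2$, and let $n,m\to\infty$ with $n/N\to p\in(0,1)$. Hotelling's statistic on the whole sample converges to a noncentral $\chi^2_d(2r^2)$ variable for every $\omega$. Let $r_T$ be the value at which its limiting power is $1-\beta$. For a competing test, let $r_W$ be the infimum of those $r_0$ such that the lower limit of the average power is at least $1-\beta$ for all $r\ge r_0$. For a given shift, sample size is proportional to $r^2$, so we call $r_T^2/r_W^2$ the *average Pitman efficiency* of that test.

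**The one-dimensional case and its extensions.** The bound of [15] does not extend automatically to $\mathbb R^d$. Componentwise ranks can be arbitrarily inefficient relative to Hotelling's test [3]. Lower bounds are known for pseudo-Mahalanobis ranks under elliptical laws [14], and for optimal transport ranks under elliptical laws or independent components [10]. Theorem 1 needs no such structure.

**Heuristics.** Split the standardized empirical AUC into noise and signal:
$$A(u)=\sqrt{12}\,\tau\,\{U(u)-\mathrm{AUC}(u)\},\qquad \Delta(u)=\sqrt{12}\,\tau\,\{\mathrm{AUC}(u)-1/2\}.$$
Every maximizer $\hat u$ of $U$ satisfies
$$\Delta(\hat u)\ \ge\ \Gamma:=\sup_u\{A(u)+\Delta(u)\}-\sup_uA(u).\tag{2}$$
Near the detection threshold both suprema have order $\sqrt d$, but their fluctuations are bounded. It is enough, then, that the signal raises the expected supremum by a large constant. We show that signal and noise add in squares, so that the increase is at least of order $\sqrt{d+r^2}-\sqrt d$. This is large once $r^2\gg\sqrt d$.

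## 3 Connections with Gaussian suprema

Let $Z$ be the isonormal process on $L^2(H)$, that is, the centered linear Gaussian process with $\mathbb EZ(f)^2=\|f\|^2$.

**Definition 1** (RANK FEATURES.) *For $u\in S^{d-1}$, set*
$$a_u(x)=\sqrt{12}\,\{H_u(\langle u,x\rangle)-1/2\}=\sqrt3\int\operatorname{sign}\langle u,x-x'\rangle\,H(dx').$$

These functions are centered and have norm one. The map $u\mapsto a_u$ is odd, and it is continuous in $L^2(H)$ because hyperplanes are $H$-null. The process $Z(a_u)$ is the Gaussian approximation of $A(u)$. Its supremum is large for a topological reason.

**Proposition 1** *For every $H$ with a density, $\mathbb E\sup_uZ(a_u)\ge\sqrt d-1$.*

*Proof.* Assume $d\ge2$, the case $d=1$ being trivial. Take $k=d-1$ independent copies $Z_1,\dots,Z_k$. By Dudley's theorem and the entropy bound (4) below, the maps $u\mapsto Z_j(a_u)$ have odd continuous versions. By the Borsuk–Ulam theorem they have a common zero.

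Gordon's inequality [13] states that, for any finite set of unit vectors $f$,
$$\mathbb E\min_f\Big(\sum_{j\le k}Z_j(f)^2\Big)^{1/2}\ge\frac{k}{\sqrt{k+1}}-\mathbb E\max_fZ(f).$$
Apply it to $f=a_u$, with $u$ in increasing finite sets whose union is dense. The left side tends to zero by dominated convergence, and $(d-1)/\sqrt d\ge\sqrt d-1$. ∎

The next result describes how a Gaussian maximum responds to a random linear signal. The features need not be smooth. It suffices that a Lipschitz approximation captures half of their expected maximum.

**Proposition 2** (RESPONSE INEQUALITY.) *Let $T$ be finite, and let $a_u,b_u\in L^2(H)$ and $w_u\in\mathbb R^d$ for $u\in T$. Put $M=\mathbb E\max_TZ(a_u)$. Assume that, for some $K>0$,*
$$\|b_u-b_{u'}\|\le K|w_u-w_{u'}|\quad\text{for all }u,u',\qquad \mathbb E\max_TZ(a_u-b_u)\le M/2.$$
*If $\gamma\sim\mathcal N(0,I_d)$ is independent of $Z$, then for all $t\ge0$,*
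$$\mathbb E\max_T\{Z(a_u)+\sqrt t\langle\gamma,w_u\rangle\}\ge M\sqrt{1+t/(4K^2)}.$$

*Proof.* Take $\lambda,\mu\ge0$ with $\lambda^2+\mu^2=1$, and set $\nu=\mu\sqrt t/K$. By the Cauchy–Schwarz inequality,
$$\|\lambda(a_u-a_{u'})+\nu(b_u-b_{u'})\|^2\le\|a_u-a_{u'}\|^2+t|w_u-w_{u'}|^2.$$
By the Sudakov–Fernique inequality [20, Theorem 7.2.11], the expectation in the statement is thus at least $\mathbb E\max_TZ(\lambda a_u+\nu b_u)$. Since $\lambda a_u+\nu b_u=(\lambda+\nu)a_u-\nu(a_u-b_u)$, this is at least $(\lambda+\nu/2)M$. Optimize over $(\lambda,\mu)$. ∎

## 4 The two-stage testing procedure

The procedure is that of [8], applied to linear scores.

---

LINEAR SCORE-BASED MWW TEST

1. **Ranking.** From the first half of the data, choose any maximizer $\hat u$ of $U$ over $S^{d-1}$, measurably and possibly at random.

2. **Testing.** Reject if the exact upper-tail MWW $p$-value of $U'(\hat u)$ is at most $\alpha$.

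---

The test has level $\alpha$ for all $n,m$. To describe its power without moment assumptions, we use an absolute constant $\varepsilon_0\in(0,1/6]$, fixed in Appendix B.

**Definition 2** *A positive definite matrix $\Sigma$ is a* scatter bound *for $H$ if some Borel set $\mathcal X_0$ satisfies $H(\mathcal X_0)\ge1-\varepsilon_0$ and $\operatorname{Cov}(X\mid X\in\mathcal X_0)\preceq\Sigma$.*

Every $H$ has a scatter bound, and the covariance matrix is one whenever it exists. The test does not use $\Sigma$.

**Theorem 1** *For every $\beta\in(0,1)$ there is a constant $C_\beta$, depending on $\beta$ alone, with the following property. Let $d\ge1$ and $\alpha\le1/8$. Let $H$ have a density on $\mathbb R^d$, and let $\Sigma$ be a scatter bound for $H$. If*
$$\tau^2\ge C_\beta\,d^4(d+\ell)\qquad\text{and}\qquad r^2\ge C_\beta\big(\sqrt{d\ell}+\ell\big),\tag{3}$$
*then the linear score-based MWW test has average power at least $1-\beta$ against the shifts* (1).

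**Corollary 1** (HODGES–LEHMANN BOUND.) *Let $\alpha\le1/8$ and $\beta\le1/2$. In every dimension, and for every $H$ with a density and finite covariance, the average Pitman efficiency of the test relative to Hotelling's is at least $1/(12C_\beta)$.*

**Remark 1** (OPTIMALITY.) The proof of Corollary 1 also shows that, for Gaussian $H$ with covariance $\Sigma$, every translation invariant test of level $\alpha\le1/8$ needs $r^2\ge(\sqrt{d\ell}+\ell)/12$ to reach average power $1/2$. The second condition in (3) is therefore of optimal order in both $d$ and $\alpha$.

**Remark 2** (DIRECTIONS.) If $H$ is elliptical with shape matrix proportional to $\Sigma$, the conclusion holds for every $\omega$. Indeed, the proof bounds the power through $\mathbb E\Gamma$, which then does not depend on $\omega$.

## 5 The Gaussian example

The experiments of [8] use Gaussian samples with a common covariance matrix. One competitor there is the *LDA–Student test*, which computes Fisher's discriminant on the first half and applies a Student test, taken here to be one-sided, to the projected second half.

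In this section we require the choice of $\hat u$ among the maximizers to be affine equivariant in distribution. For example, one may draw a vector from $\mathcal N(0,\widehat\Sigma^{-1})$, conditioned on its direction being a maximizer, where $\widehat\Sigma$ is the pooled covariance matrix of the first half. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2** *Let $H$ be Gaussian with covariance $\Sigma$, and fix $\alpha\in(0,1)$. Suppose that*
$$n/N\to p\in(0,1),\qquad d\to\infty,\qquad d/N\to0,\qquad r^2/\sqrt d\to h\in[0,\infty).$$
*For any sequence of matrices $\Sigma$ and directions $\omega$, the power of the linear score-based MWW test, with an equivariant choice of $\hat u$, converges to*
$$\Phi\Big(\sqrt{\tfrac{3\sqrt3}{2\pi}}\;h-z_\alpha\Big).$$

Table 1 compares this limit with the standard limits for the two benchmarks. Efficiencies are ratios of the coefficients of $h$, because $h$ is proportional to the sample size.

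| Test | Limiting power | Efficiency relative to LDA–Student | Efficiency relative to Hotelling |
|---|---|---|---|
| Hotelling | $\Phi(\sqrt2\,h-z_\alpha)$ | 1.414 | 1 |
| LDA–Student | $\Phi(h-z_\alpha)$ | 1 | 0.707 |
| Score-based MWW | $\Phi(0.909\,h-z_\alpha)$ | 0.909 | 0.643 |

Table 1: Limiting powers in the setting of Theorem 2, with constants rounded.

The constant factors as $(3/4)^{1/4}(3/\pi)^{1/2}$. The second factor is the classical cost of using ranks at the testing stage. The first is the cost of using them at the learning stage: after whitening, the angle between the AUC maximizer and Fisher's direction converges to $\arccos(3/4)^{1/4}\approx21.5^\circ$.

The proof also shows that, for $h>0$, the learnt score attains only a fraction of order $d^{-1/4}$ of the optimal advantage $\mathrm{AUC}^*-1/2$. The test can thus have high power when the ranking is far from optimal.

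## 6 Conclusion

In location families with a density and finite covariance, maximizing the empirical AUC over linear scores and then applying the MWW test costs at most a constant factor in sample size relative to Hotelling's test, in the average Pitman sense. The factor depends neither on the law nor on the dimension.

The constant $C_\beta$ is not explicit. We do not know whether averaging over directions is necessary for general $H$, or whether the condition $N\gtrsim d^5$ can be weakened to $N\gg d$, as in the Gaussian case. The results concern exact maximizers and do not address the cost of computing them.

## Appendix A - Approximation lemmas

Throughout, $C$ denotes absolute constants. We use the following facts from [4].

- A function of independent variables with bounded differences $k_i$ has variance at most $\sum k_i^2/4$ and satisfies McDiarmid's inequality.
- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. In particular, a maximum of jointly Gaussian variables of variance one, with arbitrary means, has variance at most one.

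**Entropy.** Fix a nondecreasing $g:\mathbb R\to[-1,1]$, a sub-probability measure $P$ and a Borel set $E$. Consider the class
$$x\mapsto\mathbb I_E(x)\int g(\langle v,x-x'\rangle+c)\,P(dx'),\qquad(v,c)\in\mathbb R^{d+1}.$$
The functions $z\mapsto g(\langle v,z\rangle+c)$ form a VC-subgraph class of index $O(d)$ [19, Section 2.6]. By Theorem 2.6.7 of [19] and Jensen's inequality, the covering numbers of the displayed class satisfy
$$\mathcal N(\varepsilon,L^2(Q))\le(C/\varepsilon)^{Cd}\qquad\text{for all probability measures }Q\text{ and }\varepsilon\le1.\tag{4}$$
The same holds for any set $\mathcal F$ of differences between members of two such classes, multiplied by a fixed constant of size at most $2$.

Let $\mathbb G_k$ be the centered empirical process of an i.i.d. sample of size $k$, scaled by $\sqrt k$. With suprema over $f\in\mathcal F$, and $\eta\le4$, we have
$$\mathbb E\sup Z(f)\le C\sqrt{d\eta}\qquad\text{if all }\|f\|\le\eta,\tag{5}$$
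$$\mathbb E\sup|\mathbb G_kf|\le C\sqrt{d\eta}\qquad\text{if all }\|f\|_\infty\le\eta,\tag{6}$$
$$\mathbb E\sup|\mathbb G_kf|\le C\sqrt{d\eta}+\frac{Cd\log(1/\eta)}{\sqrt k}\qquad\text{if all }\|f\|\le\eta\le\tfrac12.\tag{7}$$
The first two follow from Dudley's entropy integral, after symmetrization for (6). The third, in which the sample is drawn from $H$, follows from Corollary 5.1 of [7].

Let $X_1,\dots,X_N$ be the first half of the data, with $\delta$ subtracted from the $n$ positive observations. These variables are i.i.d. with law $H$. Put $c_i=\tau/n$ for positive observations and $c_i=-\tau/m$ for negative ones, and set $S(f)=\sum_ic_if(X_i)$. Then $\sum c_i=0$, $\sum c_i^2=1$ and $|c_i|\le1/\tau$, since $\tau^2\le\min(n,m)$.

**Lemma 1** *With $\varepsilon_\delta=\sup_u\|G_u-H_u\|_\infty$,*
$$\mathbb E\sup_u|A(u)-S(a_u)|\le C\sqrt d\,\big\{\varepsilon_\delta^{1/2}+(d/m)^{1/4}\big\}.$$

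*Proof.* Let $\widehat G_u,\widehat H_u$ be the empirical distribution functions, taking mid-values at jumps. Then
$$U(u)-\mathrm{AUC}(u)=\int H_u\,d(\widehat G_u-G_u)-\int G_u\,d(\widehat H_u-H_u)+\int(\widehat H_u-H_u)\,d(\widehat G_u-G_u).$$
The first two integrals are centered averages of $H_u(\langle u,X_i+\delta\rangle)$ and $H_u(\langle u,X_i-\delta\rangle)$. Deleting $\delta$ changes these functions by at most $\varepsilon_\delta$. After multiplication by $\sqrt{12}\,\tau$, the two terms give $S(a_u)$, with an error whose expected supremum is at most $C\sqrt{d\varepsilon_\delta}$ by (6).

For the third term, condition on the negative sample and apply (6) with $\eta=\sup_u\|\widehat H_u-H_u\|_\infty$. Another application of (6) gives $\mathbb E\eta\le C\sqrt{d/m}$, and Jensen's inequality concludes. ∎

The next lemma is the usual Lindeberg argument for a smoothed maximum; see [5].

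**Lemma 2** *Let $(f_u)_{u\in T}$ be finitely many centered functions with $\int e^{3|f_u|}dH\le C$, and let $y_u\in\mathbb R$. For $0<\lambda\le\tau$,*
$$\big|\mathbb E\max_T\{S(f_u)+y_u\}-\mathbb E\max_T\{Z(f_u)+y_u\}\big|\le\frac{\log|T|}{\lambda}+\frac{C\lambda^2}{\tau}.$$

*Proof.* The function $F(z)=\lambda^{-1}\log\sum_ue^{\lambda(z_u+y_u)}$ exceeds the maximum by an amount between $0$ and $\lambda^{-1}\log|T|$. Replace the vectors $(c_if_u(X_i))_u$, one at a time, by independent centered Gaussian vectors with the same covariance.

At step $i$, let $\zeta$ be either of the two vectors and $R$ the sum of the other terms. Let $[\,\cdot\,]$ denote averaging over $u$ with weights proportional to $e^{\lambda(R_u+y_u)}$. The third derivative of $s\mapsto F(R+s\zeta)$ is $\lambda^2$ times a third central moment under tilted weights. For $s\in[0,1]$, its absolute value is at most
$$8\lambda^2\frac{[\,|\zeta|^3e^{s\lambda\zeta}]}{[e^{s\lambda\zeta}]}\le8\lambda^2\,[\,|\zeta|^3e^{\lambda|\zeta|}]\,[e^{\lambda|\zeta|}].$$
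The weights are independent of $\zeta$, and $\lambda|c_i|\le1$. By Cauchy–Schwarz, the expectation is at most $C\lambda^2|c_i|^3$. The Taylor terms of order at most two match in expectation, and $\sum|c_i|^3\le1/\tau$. ∎

## Appendix B - Proofs of Theorem 1 and Corollary 1

A linear change of variables maps maximizers to maximizers, so we may assume $\Sigma=I$. Put $\theta=\tau\delta=r\omega$. Taking $C_\beta\ge4$ ensures $\tau\ge2d^{5/2}$. We bound the average type II error by $4\beta$, which suffices after renaming $\beta$.

**Step 1: reduction to the expected gain.** Fix $\omega$, and let $W=\sqrt{12}\,\tau\{U'(\hat u)-1/2\}$. Changing one observation changes an empirical AUC by at most $1/n$ or $1/m$. This has three consequences.

- By McDiarmid's inequality under the null, the test rejects whenever $W\ge\sqrt{6\ell}$.
- Given the first stage, $W$ has mean $\Delta(\hat u)$ and variance at most $3$.
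- Each supremum in (2) has variance at most $3$, so $\operatorname{Var}\Gamma\le12$.

By (2), $W\ge\Gamma+\{W-\Delta(\hat u)\}$. The right side has mean $\mathbb E\Gamma$ and variance at most $15$. Hence the power at $\omega$ is at least $1-\beta$ provided
$$\mathbb E\Gamma\ge x_0:=\sqrt{6\ell}+\sqrt{15/\beta}.\tag{8}$$
We prove (8) outside a set of directions of probability at most $3\beta$.

**Step 2: linearizing the signal and smoothing the features.** Let $D=X-X'$ with $X,X'$ independent of law $H$. Let $s(u)>0$ be the smallest number such that $\mathbb P(|\langle u,D\rangle|\le s(u))=\varepsilon_0$. Define the odd maps
$$v_u=u/s(u),\qquad w_u=\varepsilon_0v_u/3.$$
Chebyshev's inequality on $\mathcal X_0\times\mathcal X_0$ gives $1-\varepsilon_0\le2\varepsilon_0+2/s(u)^2$. Thus $s(u)\le2$ and $|w_u|\ge\varepsilon_0/6$.

Suppose $y=\langle v_u,\delta\rangle\in(0,1]$. Cut the line into intervals of length $y$, with probabilities $\pi_k$ under the law of $\langle v_u,X\rangle$. Then
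$$\varepsilon_0\le\sum_{|k-l|\le\lceil1/y\rceil}\pi_k\pi_l\le\frac5y\sum_k\pi_k^2\le\frac5y\,\mathbb P(|\langle v_u,D\rangle|\le y).$$
This is a crude form of an inequality of Alon and Yuster [1]. By symmetry of $D$, the last probability equals $2\,\mathrm{AUC}(u)-1$. Since $\sqrt3/5>1/3$, we obtain
$$\Delta(u)\ge\langle\theta,w_u\rangle\qquad\text{whenever }0\le\langle v_u,\delta\rangle\le1.\tag{9}$$

Next let $g(z)=\max(-1,\min(z,1))$, and define
$$b_u(x)=\sqrt3\;\mathbb I_{\mathcal X_0}(x)\int_{\mathcal X_0}g(\langle v_u,x-x'\rangle)\,H(dx').$$
The scatter bound gives
$$\|b_u-b_{u'}\|\le\sqrt6\,|v_u-v_{u'}|=K|w_u-w_{u'}|,\qquad K=3\sqrt6/\varepsilon_0.$$
Apart from the factor $\sqrt3$, the kernels defining $a_u$ and $b_u$ differ by at most one, and only on a set of $H\otimes H$-measure at most $3\varepsilon_0$. Hence $\|a_u-b_u\|\le3\sqrt{\varepsilon_0}$. By (5), we can fix the absolute constant $\varepsilon_0$ so small that
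$$\mathbb E\sup_uZ(a_u-b_u)\le\sqrt d/4.\tag{10}$$

By (4), there is a finite set $T=-T$ of unit vectors such that $(a_u)_{u\in T}$ is a $1/\tau$-net of the rank features and $\log|T|\le Cd\log\tau$. Define
$$\varphi(\theta)=\mathbb E\max_T\{Z(a_u)+\langle\theta,w_u\rangle\},\qquad M=\varphi(0).$$
Proposition 1 and (5) give $M\ge\sqrt d-C_1$ for an absolute constant $C_1$. The function $\varphi$ is convex and even, so it is nondecreasing along rays from the origin.

**Step 3: the Gaussian gain.** We claim that there is a constant $C'_\beta$ such that, for every $x>1$,
$$r^2\ge C'_\beta(x\sqrt d+x^2)\quad\Longrightarrow\quad\mathbb P_\omega\{\varphi(r\omega)\ge M+x\}\ge1-3\beta.\tag{11}$$
We use the elementary inequality
$$\mathbb E\max(Y_1,Y_2)\le\max(\mathbb EY_1,\mathbb EY_2)+1\qquad\text{if }\operatorname{Var}Y_1,\operatorname{Var}Y_2\le1.\tag{12}$$
For a large absolute constant $C_2\ge16K^2$, set
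$$B=\frac{x+5}{\beta},\qquad x_1=x+1+\frac B{\sqrt\beta},\qquad t=\frac{C_2(x_1\sqrt d+x_1^2)}d.$$
Split $T$ into the symmetric sets $T_1=\{u\in T:\sqrt t\,|w_u|\ge B\}$ and $T_2=T\setminus T_1$. By (12), some nonempty $T_i$ satisfies $M_i:=\mathbb E\max_{T_i}Z(a_u)\ge M-1$. Let $\gamma\sim\mathcal N(0,I_d)$ be independent of $Z$. In both cases we show that $\varphi(\sqrt t\gamma)\ge M+x$ with probability at least $1-2\beta$.

*Case $i=1$.* Let $u^*$ maximize $Z(a_u)$ over $T_1$, and put
$$T^+=\{u\in T_1:\langle\gamma,w_u\rangle\ge\beta|w_u|\}.$$
As $u^*$ is independent of $\gamma$, it lies outside $T^+\cup(-T^+)$ with probability at most $\beta$. By Markov's inequality, outside a set of $\gamma$ of probability at most $2\beta$, it lies in that union with conditional probability at least $1/2$. Fix such a $\gamma$.

By the symmetry $Z\mapsto-Z$, the nonnegative variable
$$\max_{T_1}Z(a_u)-\max_{T^+}Z(a_u)$$
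vanishes with probability at least $1/4$. Its variance is at most $4$, so Chebyshev's inequality bounds its mean by $4$. Therefore
$$\varphi(\sqrt t\gamma)\ge M_1-4+\beta B\ge M+x.$$

*Case $i=2$.* Since $T_2$ is nonempty and $|w_u|\ge\varepsilon_0/6$, we have $C_2B^2/d\le t<36B^2/\varepsilon_0^2$. For $C_2$ large enough this forces $\sqrt d\ge2(C_1+1)$, whence $M_2\ge\sqrt d/2$. By (10), Proposition 2 applies to $T_2$. The function
$$\varphi_2(\gamma)=\mathbb E_Z\max_{T_2}\{Z(a_u)+\sqrt t\langle\gamma,w_u\rangle\}$$
therefore satisfies
$$\mathbb E\varphi_2(\gamma)\ge M_2\sqrt{1+t/(4K^2)}\ge M_2\big(1+2x_1/\sqrt d\big)\ge M-1+x_1.$$
It is $B$-Lipschitz, so its variance is at most $B^2$. With probability at least $1-\beta$ we thus have $\varphi(\sqrt t\gamma)\ge\varphi_2(\gamma)\ge M+x$.

Finally take $\omega=\gamma/|\gamma|$. With probability at least $1-\beta$ we have $t|\gamma|^2\le td/\beta$. Monotonicity along rays gives the conclusion of (11) whenever $r^2\ge td/\beta$. Since $x_1/x$ is bounded in terms of $\beta$, the claim follows.

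**Step 4: return to the data.** Suppose first that
$$\sup_u\mathrm{AUC}(u)-1/2\ge\varepsilon_0/(2d^2).$$
Lemma 1 and (6) give $\mathbb E\sup_uA(u)\le C\sqrt d$. Since each $A(u)$ is centered,
$$\mathbb E\Gamma\ge\sqrt3\,\varepsilon_0\tau/d^2-C\sqrt d.$$
The first condition in (3) then yields (8).

Suppose now that $\sup_u\mathrm{AUC}(u)-1/2<\varepsilon_0/(2d^2)$. Then $\langle v_u,\delta\rangle<1$ for all $u$, by the definition of $v_u$. Moreover, if an interval of length $|\langle u,\delta\rangle|$ has $H_u$-mass $q$, then $|\mathrm{AUC}(u)-1/2|\ge q^2/2$. Thus $\varepsilon_\delta\le1/d$.

Because $\min(n,m)\ge\tau^2\ge4d^5$, each of the following errors is at most an absolute constant in expectation:

- replacing $A(u)$ by $S(a_u)$, by Lemma 1;
- restricting $\sup_uS(a_u)$ to $T$, by (7) with $\eta=1/\tau$;
- replacing $S$ by $Z$ in a maximum over a subset of $T$, with any drift, by Lemma 2 with $\lambda=\sqrt\tau$.

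Put $T_\theta=\{u\in T:\langle\theta,w_u\rangle\ge0\}$ and $\varphi_+(\theta)=\mathbb E\max_{T_\theta}\{Z(a_u)+\langle\theta,w_u\rangle\}$. The three bounds and (9) give
$$\mathbb E\sup_uA(u)\le M+C,\qquad\mathbb E\sup_u\{A(u)+\Delta(u)\}\ge\varphi_+(\theta)-C.$$
The drift is negative outside $T_\theta$, so (12) gives $\varphi(\theta)\le\max\{M,\varphi_+(\theta)\}+1$. Consequently, $\varphi(\theta)\ge M+x$ with $x>1$ implies $\mathbb E\Gamma\ge x-C_3$ for an absolute constant $C_3$.

Apply (11) with $x=x_0+C_3$. This is at most $\sqrt\ell$ times a constant depending on $\beta$, so the second condition in (3) suffices. Hence (8) holds outside a set of directions of probability at most $3\beta$. ∎

**Proof of Corollary 1.** The limiting power of Hotelling's test is that of a level-$\alpha$ test of $\mathcal N(0,I)$ against the uniform mixture of the laws $\mathcal N(\sqrt\lambda\,\omega,I)$, where $\lambda=2r^2$. The likelihood ratio $L$ satisfies, for independent uniform $\omega,\omega'$,
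$$\mathbb E_0L^2=\mathbb Ee^{\lambda\langle\omega,\omega'\rangle}\le\min\big(e^\lambda,e^{\lambda^2/(2d)}\big).$$
By Cauchy–Schwarz, the power is at most $(\alpha\,\mathbb E_0L^2)^{1/2}$. Power $1/2$ thus requires
$$\min\{\lambda,\lambda^2/(2d)\}\ge\log\frac1{4\alpha}\ge\frac\ell3.$$
Hence $r_T^2\ge(\sqrt{d\ell}+\ell)/12$, whereas Theorem 1 gives $r_W^2\le C_\beta(\sqrt{d\ell}+\ell)$.

For Remark 1, translate the two Gaussian means to $m\delta/N$ and $-n\delta/N$. The likelihood ratio against zero means is then exactly the one above. ∎

## Appendix C - Proof of Theorem 2

We use the ground state energy of spherical spin glasses in the replica symmetric phase, due to Chen and Sen [6]; see also [2].

*Let $\xi(\rho)=\sum_{k\ge2}\xi_k\rho^k$, with $\xi_k\ge0$ and $\sum2^k\xi_k<\infty$. Let $Y$ be a centered Gaussian process on $S^{d-1}$ with covariance $\xi(\langle u,u'\rangle)$. If $\xi'(1)+b^2>\xi''(1)$, then, as $d\to\infty$,*
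$$d^{-1/2}\,\mathbb E\sup_u\{Y(u)+b\sqrt d\,u_1\}\longrightarrow\sqrt{\xi'(1)+b^2}.\tag{13}$$

By equivariance we may take $H=\mathcal N(0,I)$. Then $a_u(x)=\psi(\langle u,x\rangle)$ with $\psi=\sqrt{12}(\Phi-1/2)$. Put $\theta=\tau\delta$ and $V=\sum_ic_iX_i+\theta$. This is $\tau$ times the difference of the training means, and $V\sim\mathcal N(\theta,I)$.

**Step 1: a perturbed maximum.** For $|s|\le1/4$, set $f_u(x)=\psi(\langle u,x\rangle)+s\langle u,x\rangle$ and
$$Q(s)=d^{-1/2}\sup_u\{A(u)+\Delta(u)+s\langle V,u\rangle\}.$$
We have $|\Delta(u)|\le C|\theta|=O(d^{1/4})$ and $\varepsilon_\delta\le|\delta|\to0$. Lemma 1 therefore gives
$$Q(s)=d^{-1/2}\sup_uS(f_u)+o_{\mathbb P}(1).$$

Both $S(f_u)$ and $Z(f_u)$ have sub-Gaussian increments at scale $C|u-u'|$. By Dudley's bound, restricting them to a Euclidean $\varepsilon$-net, of size at most $(3/\varepsilon)^d$, changes their expected suprema by at most $C\sqrt{d\varepsilon}$. On that net, Lemma 2 with $\lambda=(d\tau)^{1/3}$ has error $o(\sqrt d)$, because $d/\tau^2\to0$. Letting $\varepsilon\to0$, we conclude that the two expected suprema differ by $o(\sqrt d)$.

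Put $\kappa=\sqrt{3/\pi}$, the Gaussian mean of $\psi'$. By the formula for Spearman's correlation of a normal pair, $Z(f_u)$ has covariance $(\kappa+s)^2\rho+\xi(\rho)$, where $\rho=\langle u,u'\rangle$ and
$$\xi(\rho)=\frac6\pi\arcsin\frac\rho2-\frac{3\rho}\pi,\qquad\xi'(1)=\frac{2\sqrt3-3}\pi,\qquad\xi''(1)=\frac2{\pi\sqrt3}.$$
Thus $Z(f_u)$ has the law of $Y(u)+(\kappa+s)\langle\gamma,u\rangle$, with $\gamma$ standard Gaussian and independent of $Y$. The hypotheses of (13) hold for $b=\kappa+s$. Since $Y$ is rotation invariant and $\mathbb E\big||\gamma|-\sqrt d\big|\le C$, we obtain
$$d^{-1/2}\,\mathbb E\sup_uS(f_u)\longrightarrow Q_\infty(s):=\sqrt{\xi'(1)+(\kappa+s)^2}.$$

Let $\mathbf X$ be the matrix with rows $X_i$. The one-sided Efron–Stein inequality [4], with the supremum evaluated at its maximizer, gives
$$\operatorname{Var}\sup_uS(f_u)\le C\tau^{-2}\big(\mathbb E\|\mathbf X\|_{\rm op}^2+N\big)=O(1).$$
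Hence $Q(s)\to Q_\infty(s)$ in probability.

**Step 2: the angle with the mean difference.** Since $\hat u$ attains $Q(0)$, we have $Q(s)-Q(0)\ge s\langle V,\hat u\rangle/\sqrt d$ for both signs of $s$. Also $|V|/\sqrt d\to1$ in probability. Letting $d\to\infty$ and then $s\to0$ yields
$$\frac{\langle V,\hat u\rangle}{|V|}\ \xrightarrow{\ \mathbb P\ }\ Q_\infty'(0)=\frac{\kappa}{\sqrt{2\sqrt3/\pi}}=(3/4)^{1/4}.$$

**Step 3: the correlation with the shift.** The within-sample residuals are independent of $V$ and have a rotation invariant law. By equivariance, the conditional law of $\hat u$ given $V$ is invariant under orthogonal maps fixing $V$. Its component $\hat u^\perp$ orthogonal to $V$ therefore satisfies
$$\mathbb E\langle\hat u^\perp,\theta\rangle^2\le|\theta|^2/(d-1)\to0.$$
On the other hand,
$$\frac{\langle V,\theta\rangle}{|V|}=\frac{r^2+O_{\mathbb P}(r)}{|V|}\ \xrightarrow{\ \mathbb P\ }\ h.$$
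It follows that $\tau\langle\hat u,\delta\rangle\to(3/4)^{1/4}h$ in probability.

Given $\hat u$, the second stage is a univariate normal location problem with unit variance. When $\tau$ times the shift tends to $y$, the power of the MWW test tends to $\Phi(\kappa y-z_\alpha)$ [18, Chapter 14]. Bounded convergence and the identity $\kappa(3/4)^{1/4}=(3\sqrt3/2\pi)^{1/2}$ complete the proof. ∎

**The benchmarks in Table 1.** Since $d/N\to0$, we have $\|\widehat\Sigma-I\|_{\rm op}\to0$ in probability, so the cosine between Fisher's direction and $V$ tends to one. Step 3 then shows that the noncentrality of the Student statistic tends to $h$. Hotelling's statistic is a multiple of a $\chi^2_d(2r^2)$ variable divided by an independent $\chi^2_{2N-d-1}$ variable. The denominator has relative fluctuations $o_{\mathbb P}(d^{-1/2})$, and the numerator, centered at $d$ and divided by $\sqrt{2d}$, tends to $\mathcal N(\sqrt2h,1)$.

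## References

[1] N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, 72:322–331, 1995.

[2] D. Belius, J. Černý, S. Nakajima, and M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*, 186, 2022.

[3] P.J. Bickel. On some asymptotically nonparametric competitors of Hotelling's $T^2$. *Ann. Math. Statist.*, 36:160–173, 1965.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[6] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 350:129–173, 2017.

[7] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42:1564–1597, 2014.

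[8] S. Clémençon, M. Depecker, and N. Vayatis. AUC optimization and the two-sample problem. In *Advances in Neural Information Processing Systems 22*, 2009.

[9] S. Clémençon, M. Limnios, and N. Vayatis. A bipartite ranking approach to the two-sample problem. arXiv:2302.03592, 2023.

[10] N. Deb, B.B. Bhattacharya, and B. Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.

[11] Y. Fan, F. Han, W. Li, and X.-H. Zhou. On rank estimators in increasing dimensions. *J. Econometrics*, 214:379–412, 2020.

[12] P.R. Gerber, Y. Han, and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106. Springer, 1988.

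[14] M. Hallin and D. Paindaveine. Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *Ann. Statist.*, 30:1103–1133, 2002.

[15] J.L. Hodges and E.L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.*, 27:324–335, 1956.

[16] I. Kim, A. Ramdas, A. Singh, and L. Wasserman. Classification accuracy as a proxy for two-sample testing. *Ann. Statist.*, 49:411–434, 2021.

[17] R.P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61:123–137, 1993.

[18] A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[19] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
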